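\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Which Adaptive Regret Bounds Are Achievable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive regret bound may depend on both the comparator and the data. Foster, Rakhlin and Sridharan asked which such bounds can be attained, and gave nonconstructive sufficient conditions. We give conditions that are necessary and sufficient up to logarithmic factors, together with algorithms.

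Our main theorem holds for every bounded loss, every comparator class, and every bound $\B$ that does not increase when the data are restricted to an interval. Such a bound is achievable if and only if, for each $r$, a learner who is told $r$ can keep its regret at most $r$ against the comparators with $\B\le r$. The equivalence loses a factor $O(\log\B)$, and this factor is optimal. The reduction is efficient and black-box, and has no additive $\sqrt n$ term.

For finite classes and a broad family of bounds that ignore the order of the data, we reduce the test further to an explicit margin inequality. This yields a margin-adaptive oracle inequality for individual sequences.
\end{abstract}

\section{Introduction}

Statistical model selection rests on a simple principle. One analyzes each model separately, inflates its bound slightly, and obtains all the bounds at once \cite{Massart}. Concentration inequalities justify the last step.

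Foster, Rakhlin and Sridharan \cite{FRS} brought this principle to online learning. They asked when a regret bound that depends on the comparator and the data is attained by some algorithm. Their sufficient condition comes from symmetrization, and they verified it in examples through one-sided tail bounds. The condition is not necessary in general, because symmetrization discards the curvature of the loss and the benefit of favorable outcomes. It also supplies no efficient algorithm. They closed by asking whether efficient methods for individual models can be turned into an adaptive one. They pointed out two obstacles to running exponential weights over those methods: the aggregation costs $\sqrt n$, and the right prior would depend on the data.

We show that the statistical principle holds online in great generality, with no assumption on tails or curvature. It suffices to achieve each \emph{level} of the bound separately. When the bound depends only on the data, this is the doubling trick. When it depends on the comparator, the learner owes small regret to some comparators and large regret to others at the same time, so there is no single level to guess. Our reduction exploits the fact that the levels are nested. An algorithm for a high level is also a coarse algorithm for every lower one. If it outperforms the learner, the learner can profit by betting on it. If it falls well behind, the learner has gained on all lower-level comparators and can afford to stop protecting them.

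It remains to decide whether a single level is achievable. For the absolute loss, a localized sequential Rademacher complexity gives the answer. For finite classes and bounds that depend on the outcomes, we show that an empirical form of the margin condition is both necessary and sufficient.

\subsection{Framework}

We use the protocol of \cite{FRS}. In round $t$ the learner sees $x_t\in\X$, chooses a distribution $q_t$ on a decision set $\D$, and then sees $y_t\in\Y$. The loss $\ell:\D\times\Y\to[0,1]$ and the class $\F\subseteq\D^{\X}$ are arbitrary. For a sequence $z=((x_t,y_t))_{t\le n}$, the regret against $f\in\F$ is
\[
\Reg(f;z)=\sum_{t=1}^n\E_{\hat y\sim q_t}\ell(\hat y,y_t)-\sum_{t=1}^n\ell(f(x_t),y_t).
\]
A \emph{rate} assigns a number $\B(f;z)\in[1,\infty]$ to each $f$ and each finite sequence $z$. It is \emph{achievable} if some algorithm satisfies $\Reg(f;z)\le\B(f;z)$ for all $f$ and $z$.

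A bound for horizon $n$ is a rate that is infinite on longer sequences. It is thus required at every length up to $n$. This makes no difference when short sequences can be padded with a neutral outcome. Hints and time stamps may be included in $x_t$. We write $C$ and $c$ for positive absolute constants.

\subsection{Related Work}

After \cite{FRS}, achievability was related to martingale inequalities \cite{RS} and to Burkholder functions \cite{Burk}. In these approaches a new inequality or function has to be found for each rate.

Several efficient methods combine algorithms, each under additional structure. Multi-scale aggregation \cite{FKMS} pays an additive term of order at least $\sqrt n$. The second-order method of \cite{CLW} pays for the squared losses of the base algorithms, which must then be controlled separately. Adding iterates \cite{Cut} uses linear structure, and the aggregating algorithm \cite{Vovk} uses mixability. The switching rule of \cite{SMART} attains the better of follow-the-leader and a worst-case bound, neither of which depends on the comparator.

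The closest antecedent of our reduction is the Phased Aggression algorithm of Even-Dar, Kearns, Mansour and Wortman \cite{EKMW}. It keeps constant regret against one fixed mixture of experts by repeatedly restarting a second algorithm with doubled weight. We borrow that device. Our extension handles infinitely many levels whose comparator sets depend on the data and are never observed, at the price of a single logarithm.

The margin, or Bernstein, condition is central to fast rates in statistics \cite{BM,vE}, and adaptation to it across nested models is studied in \cite{AB}. Online algorithms are known to adapt to it for stochastic data \cite{KGE}, and to gap parameters of constrained adversaries \cite{BNR}. The link between ties and slow adversarial rates appears in \cite{AABR}. We impose the condition on an individual sequence, whose best expert may keep changing. To our knowledge, its equivalence with the achievability of comparator-dependent rates is new.

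\section{Levels and Achievability: General Setup}

\begin{definition}
A rate is \emph{monotone} if $\B(f;z')\le\B(f;z)$ whenever $z'$ is a block of consecutive rounds of $z$. Its sublevel sets are
\[
S_r(z)=\{f\in\F:\B(f;z)\le r\}.
\]
\emph{Level $r$ is achievable} if some algorithm satisfies $\Reg(f;z)\le r$ for all $z$ and all $f\in S_r(z)$.
\end{definition}

The usual small-loss, variance, path-length, spectral, quantile and PAC-Bayes bounds are monotone. The algorithm for level $r$ may be tuned to $r$, and it owes nothing to comparators outside $S_r(z)$.

\begin{theorem}\label{thm:main}
Let $\B$ be a monotone rate with $\B\ge b\ge1$.
\begin{enumerate}
\item[(i)] If $\B$ is achievable, then so is each of its levels.
\item[(ii)] If the levels $b,2b,4b,\dots$ are achievable, then so is the rate
\[
39\,\B(f;z)\log_2\frac{2\B(f;z)}{b}.
\]
\end{enumerate}
The algorithm in (ii) only runs and restarts the level algorithms and compares their losses. It needs no access to $\F$ or $\B$. For horizon $n$ it runs $O(\log n)$ of them at a time.
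\end{theorem}

\begin{center}
\textbf{Up to one logarithm, a monotone rate is achievable exactly when its levels are.}
\end{center}

Neither the logarithm nor the monotonicity assumption can be removed.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ be an integer and let $1\le R_0<r$.
\begin{enumerate}
\item[(i)] There is a monotone rate for two experts, with all levels achievable, that has the following property. Any algorithm with regret at most $R_0$ wherever $\B=1$ has regret at least $r(\log(r/R_0)-2)$ at some point where $\B=r$.
\item[(ii)] If monotonicity is required only for initial segments, the latter regret can be forced to be unbounded.
\item[(iii)] For arbitrarily large $V$ there are a convex Lipschitz loss on $[0,1]$, a horizon, and models $\F_1\subset\F_2$ with achievable uniform rates $1$ and $V$, such that regret at most $V^{1/3}$ against $\F_1$ forces regret at least $cV\log V/\log\log V$ against $\F_2$.
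\end{enumerate}
\end{theorem}

For several rates of order $\sqrt n$, the price of adaptation is known to be only the square root of a logarithm \cite{MO,FKMS,CLW}. Part (iii) shows that this smaller price does not extend to general rates, even without dependence on the data. Proofs are collected in the appendix.

\section{Tools for Testing a Level}

We begin with arbitrary classes under the absolute loss. Let $\D=[-1,1]$, $\Y=\{\pm1\}$ and $\ell(a,y)=|a-y|/2$. Suppose that $\B$ has horizon $n$ and depends only on $f$ and the inputs.

Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs. A \emph{stopped tree} consists of inputs $\mathbf x_t=\mathbf x_t(\epsilon_{1:t-1})$ and a stopping time $\tau\le n$. It is \emph{admissible} if $S_r(\mathbf x_{1:\tau})$ is nonempty on every path. Taking the supremum over admissible stopped trees, define
\[
\mathcal R(r)=\sup_{\mathbf x,\tau}\ \E\sup_{f\in S_r(\mathbf x_{1:\tau})}\sum_{t\le\tau}\epsilon_tf(\mathbf x_t).
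\]

\begin{proposition}\label{prop:rad}
In this setting, level $r$ of a monotone rate is achievable if and only if $\mathcal R(r)\le2r$.
\end{proposition}

The proof is the backward induction of \cite{Cover,RS}. Together with Theorem~\ref{thm:main}, it replaces the tail hypotheses of \cite{FRS} by a condition on expectations alone, and this condition is also necessary.

Rates that depend on the outcomes need a different tool. Consider $N$ experts with no side information, so that $\F=\D=[N]$, $y_t\in[0,1]^N$ and $\ell(i,y_t)=y_t(i)$. Put $\Lambda=\log(3N)$, and write $L_T(i)=\sum_{t\in T}y_t(i)$ for a set $T$ of rounds.

\begin{definition}
The \emph{margin index} $\beta(S;y)$ of $S\subseteq[N]$ is the least $\beta\ge1$ such that
\begin{equation}\label{eq:margin}
\sum_{t\in T}\big(y_t(i)-y_t(f)\big)^2\le\beta\big(L_T(i)-L_T(f)\big)+\beta^2\Lambda
\end{equation}
for every set $T$ of rounds, every minimizer $f$ of $L_T$ over $S$, and every $i\in S$.
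\end{definition}

A small index means that experts who nearly tie for the lead have nearly the same losses round by round. Call $y'$ a \emph{selection} from $y$ if it arises by deleting rounds and permuting the rest. The margin index cannot increase under selection. It gives a lower bound on regret even for a learner who knows $y$ in advance.

\begin{lemma}\label{lem:nec}
Let $r\ge1$. If an algorithm that plays in $S$ has regret at most $r$ against $S$ on every selection from $y$, then $\beta(S;y)\le1000r$.
\end{lemma}

It also gives an upper bound for a learner who does not know $y$, even when comparators drop out along the way.

\begin{lemma}\label{lem:suf}
Let $\beta\ge1$ be given. Suppose that sets $[N]\supseteq S_0\supseteq S_1\supseteq\cdots$ are revealed online, $S_t$ after round $t$, and that $\beta(S_t;y_{1:t})\le\beta$ for all $t$. There is an algorithm with $\Reg(i;y_{1:n})\le C\beta\Lambda^{3/2}$ for all $n$ and all $i\in S_n$.
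\end{lemma}

A rate is \emph{hereditary} if it does not increase under selection. Small-loss, variance, spectral and empirical Rademacher bounds are hereditary. Path-length bounds are not.

A rate is \emph{autonomous} if its promises do not rely on experts to whom it promises less. Precisely, whenever $S=S_r(y)$ is nonempty, overwriting the losses outside $S$ by those of some member of $S$ must leave $\B\le r$ on $S$. This holds for every rate that depends only on the data. It also holds for every rate that depends only on the comparator and its own losses.

\begin{theorem}\label{thm:margin}
Let $\B$ be a hereditary rate for $N$ experts. For $\kappa\ge1$, consider the condition
\begin{equation}\label{eq:test}
\beta\big(S_r(y);y\big)\le\kappa r\qquad\text{for all $y$ and all $r\ge1$.}
\end{equation}
\begin{enumerate}
\item[(i)] If $\B$ is achievable and autonomous, then \eqref{eq:test} holds with $\kappa=1000$.
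\item[(ii)] If \eqref{eq:test} holds, then $C\kappa\Lambda^{3/2}\,\B\log(2\B)$ is achievable.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:test} involves no game, tree or random process. It is checked on one loss matrix at a time.

\section{Achievable Bounds}

We treat in turn the three kinds of rate distinguished in \cite{FRS}.

\subsection{Adapting to the Data}

The rate $\beta([N];y)$ is hereditary and satisfies \eqref{eq:test} with $\kappa=1$. By Theorem~\ref{thm:margin}, it is achievable up to logarithmic factors, and it is at most $1000$ times any achievable hereditary rate $\B(y)$. One algorithm therefore matches all such rates up to these factors.

Some dependence on $N$ is unavoidable here. For each $j$, the rate that equals $1$ when expert $j$ has zero loss, and $\infty$ otherwise, is hereditary and achievable. Competing with an unknown perfect expert costs order $\log N$.

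\begin{example}[\textbf{Hidden and Corrupted Curvature}]
Suppose that $n\le N^2$ and that, after an unknown relabeling of the experts,
\[
y_t(i)=(i/N-\theta_t)^2+e_t(i),\qquad\theta_t\in[0,1],\qquad\max_i\sum_t|e_t(i)|\le E.
\]
The budget $E$ is per expert, so every round may be corrupted.

Fix $T$, $f$ and $i$ as in \eqref{eq:margin}, and put $\delta=|i-f|/N$ and $\Delta=L_T(i)-L_T(f)$. Comparing $f$ with the experts $\lfloor(i+f)/2\rfloor$ and $\lceil(i+f)/2\rceil$ gives $|T|\delta^2\le2\Delta+8E+1$. The left side of \eqref{eq:margin} is at most $8|T|\delta^2+8E$. Hence $\beta([N];y)=O(1+\sqrt E)$. This is the regret up to logarithmic factors, although the learner is told nothing about the structure.
\end{example}

\subsection{Adapting to the Model}

\begin{corollary}\label{cor:nested}
Take any loss with values in $[0,1]$ and any models $\F_1\subseteq\F_2\subseteq\cdots$. Suppose that $\F_m$ has an achievable uniform rate $V_m$ for horizon $n$, where $1\le V_1\le V_2\le\cdots$, and $V_m\to\infty$ if the list is infinite. Then one algorithm has regret at most
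\[
39\,V_m\log_2(2V_m/V_1)
\]
against $\F_m$, simultaneously for all $m$. It is efficient whenever the individual algorithms are.
\end{corollary}

Indeed, for the rate $\min\{V_m:f\in\F_m\}$, each nonempty sublevel set is one of the models. This answers the question of \cite{FRS} on efficient model selection. Their oracle inequality is stated in terms of sequential Rademacher complexity. Here $V_m$ may be the true minimax regret of $\F_m$, however far below $\sqrt n$ it lies, and the models may be nonparametric.

\subsection{Adapting to Data and Model Together}

\begin{example}[\textbf{Tuning for the Comparator}]
Suppose that for each $\eta\in(0,1/2]$ some algorithm guarantees $\Reg(f;z)\le a/\eta+\eta Q(f;z)$. Here $a\ge1$, and $Q\ge0$ does not increase under restriction to an interval. Level $r\ge4a$ of the rate $\max\{4a,2\sqrt{aQ}\}$ is achieved with $\eta=2a/r$. By Theorem~\ref{thm:main},
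\[
C\big(\sqrt{aQ(f;z)}+a\big)\log\big(2+Q(f;z)/a\big)
\]
is achievable for all $f$ at once. When $Q$ is the sum of an expert's squared losses, this is the tuning problem raised in \cite{CMS}, for which sharper logarithms are known \cite{FRS,CLW}. The present argument applies to every class, loss and monotone $Q$.
\end{example}

\begin{example}[\textbf{A Margin-Adaptive Oracle Inequality}]
Let $\F_1\subseteq\dots\subseteq\F_M\subseteq[N]$ and put $\beta_m=\beta(\F_m;y)$. The rate $\min\{\beta_m:i\in\F_m\}$ is hereditary. Its sublevel set, if nonempty, is the largest model with $\beta_m\le r$, so \eqref{eq:test} holds with $\kappa=1$. Thus one algorithm satisfies, on every sequence,
\[
\sum_{t}\langle q_t,y_t\rangle\le\min_m\Big\{\min_{i\in\F_m}\sum_ty_t(i)+C\Lambda^{3/2}\beta_m\log(2\beta_m)\Big\}.
\]
By Lemma~\ref{lem:nec}, $\beta_m\le1000\,\B_m(y)$ for \emph{every} hereditary rate $\B_m(y)$ achievable in the game played on $\F_m$ alone. Up to logarithms, the learner therefore competes with an oracle that chooses both the model and the kind of guarantee after seeing the data. The number of models does not enter the bound.
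\end{example}

\section{Algorithms for Adaptive Learning}\label{sec:alg}

\paragraph{Combining levels.}
Divide the loss by $b$, so that $b=1$, and let $A_k$ achieve level $2^k$. The learner keeps an index $j$, initially $0$, and a copy of $A_j$ called the \emph{base}. For each $k>j$ it keeps a copy of $A_k$ called a \emph{challenger}. This challenger has a weight $\lambda_k$, initially $4^{-k}$, and a lead $D_k$, initially $0$. Each round proceeds as follows.
\begin{enumerate}
\item Follow challenger $k$ with probability $\lambda_k$, and the base with the remaining probability. Pass the outcome to all copies.
\item Let $a_t$ and $a_{k,t}$ be the expected losses of the base and of challenger $k$. Add $a_t-a_{k,t}$ to $D_k$.
\item For each challenger with $D_k\ge6\cdot2^k$, double $\lambda_k$, restart the challenger, and set $D_k=0$.
\item If some challenger has $D_k\le-3\cdot2^k$, set $j$ to the largest such $k$. Otherwise, if some challenger has $\lambda_k>2^{j-k}$, increase $j$ by one.
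\item If $j$ has changed, start a fresh copy of $A_j$ as the base and retire the challengers with $k\le j$. The other challengers keep their states, weights and leads.
\end{enumerate}
For horizon $n$, a fixed decision can serve as $A_k$ whenever $2^k\ge n$. This leaves $O(\log n)$ copies to run.

\paragraph{Achieving a level with small margin index.}
Put $K=4\cdot10^6$ and $u=K\beta\sqrt\Lambda$; the constants are not optimized. The algorithm for Lemma~\ref{lem:suf} works in epochs. An epoch starts from the distribution $p(i)\propto e^{\Reg(i)/u}$ on the surviving experts, where $\Reg(i)$ is the regret so far. This $p$ stays fixed during the epoch.

Each expert $i$ receives two copies. The slow copy has weight $p(i)/2$ and learning rate $\gamma=300/u$. The fast copy has weight $1/(2N)$ and learning rate $\gamma=1/(8\beta)$. The learner plays each expert with the total weight of its copies. After seeing $y_t$, it computes a median $c_t$ of $y_t(i)$ under $i\sim p$ and updates every copy by
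\begin{equation}\label{eq:update}
w\leftarrow w\,\big(1+\gamma(c_t-y_t(i))\big)\,e^{-\gamma\mu_t}.
\end{equation}
Here $\mu_t$ is the unique real number that makes the weights sum to one. This is the Prod update \cite{CMS} with a normalization for several learning rates, as in \cite{CLW}.

Call a surviving expert \emph{good} if its loss in the epoch exceeds the learner's by at most $u$. The epoch ends as soon as the good experts have $p$-mass less than $3/4$. If no expert survives, the learner plays arbitrarily. A round requires $O(N)$ operations and the solution of one monotone scalar equation.

\medskip
Some questions remain open. For uniform rates, Corollary~\ref{cor:nested} and Theorem~\ref{thm:lower}(iii) differ by a factor $\log\log V$. The factor $\Lambda^{3/2}$ confines Theorem~\ref{thm:margin} to classes of moderate size, and we know no equally explicit test for outcome-dependent rates on nonparametric classes.

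\appendix

\section{Levels and Achievability}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
An algorithm that achieves $\B$ achieves every level, which proves (i). For (ii), take $b=1$ and run the first algorithm of Section~\ref{sec:alg}.

At the start of each round, every challenger satisfies
\begin{equation}\label{eq:inv}
\lambda_k\le2^{j-k},\qquad-3\cdot2^k<D_k<6\cdot2^k.
\end{equation}
The first inequality persists because a weight at most doubles in a round, and $j$ increases whenever the inequality would fail. The second is enforced by steps 3--5. In particular $\sum_{k>j}\lambda_k\le1$, so step 1 is well defined.

Fix $z$ of length $n\ge1$ and $f$ with $\B(f;z)<\infty$. Let $m=\lceil\log_2\B(f;z)\rceil$. By monotonicity, for every $k\ge m$, a copy of $A_k$ started in any round has regret at most $2^k$ against $f$ at all later times up to $n$.

Define
\[
\rho_t=\sum_{s\le t}\big(a_s-\ell(f(x_s),y_s)\big),\qquad
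\Gamma_k=\sum_t\lambda_{k,t}(a_t-a_{k,t}),\qquad\Gamma=\sum_{k\ge1}\Gamma_k.
\]
The sum defining $\Gamma_k$ runs over the rounds in which $k$ is a challenger, and $\lambda_{k,t}$ is its weight in round $t$. Then $\Reg(f;z)=\rho_n-\Gamma$. A \emph{run} of a challenger is the lifetime of one copy.

\emph{Gains from the challengers.} Let $\lambda_k$ be the final weight of challenger $k$. The runs that ended in a doubling had weights summing to $\lambda_k-4^{-k}$, and each had lead at least $6\cdot2^k$. The last run, which may be empty, has lead at least $-4\cdot2^k$ by \eqref{eq:inv}. Hence $\Gamma_k\ge2\cdot2^k\lambda_k-6\cdot2^{-k}$, and
\begin{equation}\label{eq:gain}
\Gamma\ge2\sup_k2^k\lambda_k-6.
\end{equation}

\emph{Regret of the bases.} Let $j_t$ be the base index in round $t$, and put $R=16m2^m$. While $j_t<m$, index $m$ is a challenger with weight in $[4^{-m},1/2]$. These rounds therefore meet at most $2m$ of its runs. On any initial part of a run, the increase in $\rho$ equals $D_m$ plus the challenger's regret, which is at most $7\cdot2^m+2^m$. Each later base, of index $i\ge m$, adds at most $2^i$, and these indices are distinct. Thus
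\begin{equation}\label{eq:base}
\rho_t\le R\ \text{ if }j_t<m,\qquad\qquad\rho_t\le R+2^{j_t+1}-1\ \text{ always.}
\end{equation}

\emph{The last change of base.} Let $j=j_n$. If $j=0$ or $j<m$, then \eqref{eq:gain} and \eqref{eq:base} give $\Reg(f;z)\le R+7$. Otherwise the base moved to $j\ge m$ for one of two reasons.

Suppose first that some challenger had $\lambda_k>2^{j-1-k}$. Weights are powers of two and never decrease, so its final weight satisfies $2^k\lambda_k\ge2^j$. Then $\Gamma\ge2^{j+1}-6$, and \eqref{eq:base} gives $\Reg(f;z)\le R+5$.

Suppose instead that a run of challenger $j$ ended with $D_j\le-3\cdot2^j$. Before that run the base index was less than $j$, so $\rho$ was at most $R+2^j$. During the run, $\rho$ changed by at most $-3\cdot2^j+2^j$. Afterwards the new base added at most $2^j$. Hence $\rho_n\le R$ and $\Reg(f;z)\le R+6$.

In all cases $\Reg(f;z)\le16m2^m+7\le39\,\B(f;z)\log_2(2\B(f;z))$.
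\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(i) Let $y_t\in\{\pm1\}$. Experts $0$ and $1$ have losses $(1+y_t)/2$ and $(1-y_t)/2$. Call a sequence \emph{legal} if every interval has sum greater than $-r$. Set $\B(0;y)=1$. Set $\B(1;y)=r$ on legal sequences and $\B(1;y)=\infty$ otherwise. This rate is monotone. Levels below $r$ are achieved by following expert $0$. The other levels are achieved by following expert $1$ while the sequence is legal and expert $0$ afterwards.

Let $q_t$ be an algorithm's probability of playing expert $1$, and put $G_t=\sum_{s\le t}q_sy_s$. Its regrets against the two experts are $-G_t$ and $\sum_{s\le t}y_s-G_t$. If the first is always at most $R_0$, then $G_t+R_0$ is a nonnegative martingale under independent random signs.

Fix an integer $H\ge0$. Let $P$ be the probability that $\sum_sy_s$ reaches $H$ while the sequence is legal. By optional stopping, some legal sequence has sum $H$ and
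\begin{equation}\label{eq:stop}
G+R_0\le R_0/P.
\end{equation}
From a running maximum, the walk rises by $1$ before it falls by $r$ with probability $r/(r+1)$. So $P=(r/(r+1))^H\ge e^{-H/r}$. Take $H=r\lfloor\log(r/R_0)\rfloor$. Then $G\le r$, and the regret against expert $1$ is at least $H-r$.

(ii) Call a sequence legal if every initial segment has sum greater than $-r$. The levels are achievable as before, but now $P=r/(r+H)$. Inequality \eqref{eq:stop} gives $G\le R_0H/r$. The regret against expert $1$ is at least $H(1-R_0/r)$, which is unbounded in $H$.

(iii) Let $\sigma$ be a large integer, $J=\lfloor\log\sigma/(2\log50)\rfloor$ and $n=J\sigma^2$. Take $\D=[0,1]$, $y_t\in\{\pm1\}$ and $\ell(a,y)=a^2/\sigma-ay$. Passing to $(\ell+1)/3\in[0,1]$ divides all regrets by $3$, so we may work with $\ell$. Let $\F_1=\{0\}$ and $\F_2=[0,1]$.

The loss is $(2/\sigma)$-strongly convex and has derivative at most $3$ in absolute value. Run projected gradient descent with steps $\eta_t=\sigma/(2(t+\sigma^2))$, and let $d_t$ be the distance from its iterate to the comparator. Its regret in round $t$ is at most
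\[
\frac{d_t^2-d_{t+1}^2}{2\eta_t}-\frac{d_t^2}{\sigma}+\frac{9\eta_t}{2}.
\]
Summing shows that $V=\sigma+3\sigma\log(1+J)$ is achievable for $\F_2$.

Now let $G$ be minus the total loss of an algorithm whose regret against $\F_1$ is at most $3V^{1/3}\le\sqrt\sigma$. Under random signs, $G+\sqrt\sigma\ge0$ and $\E G\le0$. By the central limit theorem, a block of $\sigma^2$ signs has sum at least $2\sigma$ with probability at least $1/50$. Hence $\sum_ty_t\ge2\sigma J$ with probability at least $50^{-J}\ge\sigma^{-1/2}$. Some sequence in this event has $G\le\sigma$. On that sequence the comparator $1$ has loss at most $-\sigma J$, so the regret is at least $\sigma(J-1)\ge cV\log V/\log\log V$.
\end{proof}

\section{Testing a Level}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rad}}]
If $\hat y_t$ is the mean prediction, the regret equals $\frac12\sum_ty_t(f(x_t)-\hat y_t)$. For necessity, run the algorithm on an admissible stopped tree with $y_t=\epsilon_t$ and take expectations.

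For sufficiency, consider a history of length $t$ with $S_r(x_{1:t})\ne\emptyset$. Let $U_t$ be the supremum, over admissible stopped continuations, of
\[
\E\sup_{f\in S_r(x_{1:t},\mathbf x_{t+1:\tau})}\Big\{\sum_{s\le t}y_sf(x_s)+\sum_{t<s\le\tau}\epsilon_sf(\mathbf x_s)\Big\}.
\]
Given $x_t$, let $U^\pm$ be the values of $U_t$ for $y_t=\pm1$. Admissibility does not depend on $y_t$, so $|U^+-U^-|\le2$. Joining two continuations gives $(U^++U^-)/2\le U_{t-1}$. Predict $\hat y_t=(U^+-U^-)/2$. Then $U_t\le U_{t-1}+y_t\hat y_t$.

Stopping immediately is admissible. Hence every $f\in S_r(x_{1:t})$ satisfies
\[
\sum_{s\le t}y_sf(x_s)\le U_t\le\mathcal R(r)+\sum_{s\le t}y_s\hat y_s.
\]
Once $S_r$ is empty it stays empty, and nothing further is required.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nec}}]
Fix $T$ and a minimizer $f$ of $L_T$ over $S$. For $i\in S$ write
\[
v_t(i)=y_t(i)-y_t(f),\qquad\Delta_i=\sum_{t\in T}v_t(i)\ge0,\qquad d_i^2=\sum_{t\in T}v_t(i)^2.
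\]
Let $\alpha\ge1$ be least such that $d_i^2\le\alpha\Delta_i+\alpha^2\Lambda$ for all $i\in S$. Suppose, for a contradiction, that $\alpha>1000r$.

Give each $t\in T$ an independent uniform mark $U_t\in[0,1]$. For $\theta\le1/2$, present the vectors with $U_t\le\theta$ in increasing order of their marks. Let $q(s)$ be the learner's distribution after it has seen the vectors with marks below $s$. On the event $U_t\ge s$, this distribution depends only on the other marks. The learner's expected loss in excess of the loss of $f$ therefore equals
\begin{equation}\label{eq:excess}
\int_0^\theta\E\Big\langle q(s),\sum_{t\in T}\frac{\mathbf 1\{U_t>s\}}{1-s}\,v_t\Big\rangle\,ds.
\end{equation}

The variables $X_t=1-\mathbf 1\{U_t>s\}/(1-s)$ are independent, centered and bounded by $1$. By Jensen's inequality and Hoeffding's lemma, the negative of the integrand is at most
\[
\E\max_{i\in S}\Big\{\sum_{t\in T}X_tv_t(i)-\Delta_i\Big\}
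\le\alpha\log\sum_{i\in S}\exp\Big(\frac{d_i^2}{2\alpha^2}-\frac{\Delta_i}{\alpha}\Big)\le\tfrac32\alpha\Lambda.
\]
So \eqref{eq:excess} is at least $-\frac32\theta\alpha\Lambda$.

Fix $i\in S$ and let $W=\sum_{t\in T}(\mathbf 1\{U_t\le\theta\}-\theta)v_t(i)$. The regret guarantees against $f$ and $i$ show that \eqref{eq:excess} is at most $r-\E(W+\theta\Delta_i)_-$, where $x_-=\max\{-x,0\}$. Since $W$ is centered, it follows that
\[
\tfrac12\E|W|\le r+\theta\Delta_i+\tfrac32\theta\alpha\Lambda.
\]

The variance of $W$ is $\sigma^2=\theta(1-\theta)d_i^2$, and $\E W^4\le3\sigma^4+\sigma^2$. If $\sigma\ge1$, H\"older's inequality gives $\E|W|\ge\sigma^3/(\E W^4)^{1/2}\ge\sigma/2$. Thus $\E|W|\ge(\sigma-1)/2$ in all cases, and
\[
\sigma\le5r+6\theta(\Delta_i+\alpha\Lambda).
\]
Choose $\theta=r/(\Delta_i+\alpha\Lambda)\le1/2$. Then $\theta d_i^2/2\le\sigma^2\le121r^2$, so
\[
d_i^2\le242r(\Delta_i+\alpha\Lambda)\le(\alpha/2)\Delta_i+(\alpha/2)^2\Lambda.
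\]
This holds for every $i\in S$, which contradicts the minimality of $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:suf}}]
Run the second algorithm of Section~\ref{sec:alg}. Fix an epoch and count time from its start. Define
\[
R_t(i)=\sum_{s\le t}\big(\langle q_s,y_s\rangle-y_s(i)\big),\qquad
V_t(i)=\sum_{s\le t}\big(y_s(i)-c_s\big)^2,
\]
and let $G_t=\{i\in S_t:R_t(i)\ge-u\}$ be the set of good experts.

\emph{A second-order inequality.} Let copy $a$ have expert $i_a$, learning rate $\gamma_a\le1/2$, and weight $w_t(a)$ in round $t$. Put $\Phi_t=\sum_aw_t(a)/\gamma_a$, so that $\Phi_1=u/600+4\beta$. From \eqref{eq:update} and $e^x\ge1+x$,
\[
\Phi_t+c_t-\langle q_t,y_t\rangle=\sum_a\frac{w_{t+1}(a)}{\gamma_a}e^{\gamma_a\mu_t}\ge\Phi_{t+1}+\mu_t.
\]
Hence $\sum_{s\le t}\mu_s\le\Phi_1+\sum_{s\le t}(c_s-\langle q_s,y_s\rangle)$. Iterating \eqref{eq:update} and using $1+x\ge e^{x-x^2}$ for $|x|\le1/2$ gives
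\begin{equation}\label{eq:so}
\sum_aw_1(a)\exp\Big(\gamma_a\big(R_t(i_a)-\Phi_1\big)-\gamma_a^2V_t(i_a)\Big)\le\sum_aw_{t+1}(a)=1.
\end{equation}

\emph{Good experts stay near the median.} Let $t$ be any round of the epoch, possibly the last, and put $s=t-1$. Then $p(G_s)\ge3/4$. Let $f$ minimize the loss over $S_s$ in the first $s$ rounds of the epoch, and put $X=R_s(f)$. By \eqref{eq:margin}, every $i\in S_s$ with $R_s(i)\ge-u-1$ satisfies
\[
\sum_{h\le s}\big(y_h(i)-y_h(f)\big)^2\le d^2,\qquad\text{where }d^2=\beta(X+u+1)+\beta^2\Lambda.
\]
This covers all members of $G_s$ and of $G_t$.

In each round $h$, the median $c_h$ lies between $y_h(f)$ and $y_h(i)$ for a set of experts $i$ of $p$-mass at least $1/2$. The part of this set inside $G_s$ has mass at least $1/4$. Therefore
\[
\big(c_h-y_h(f)\big)^2\le4\sum_{i\in G_s}p(i)\big(y_h(i)-y_h(f)\big)^2,
\]
and summing over $h\le s$ gives $V_s(f)\le4d^2$.

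Now keep only the fast copy of $f$ in \eqref{eq:so} at time $s$. This gives
\[
X\le\Phi_1+\frac{4d^2}{8\beta}+8\beta\log(2N)\le\Phi_1+\frac{X+u+1}{2}+\frac{17}{2}\beta\Lambda.
\]
Since $2\Phi_1+2\le u$, we get $X+u+1\le3u+17\beta\Lambda$. Consequently $d^2\le3\beta u+18\beta^2\Lambda\le4u^2/K$. By the triangle inequality, every $i\in G_t$ has
\[
V_t(i)\le1+(d+2d)^2\le37u^2/K.
\]

\emph{A completed epoch does not increase the potential.} For $\gamma=300/u$ we have $\gamma\Phi_1\le1$, and $\gamma^2V_t(i)\le1$ on $G_t$. Keeping the slow copies of these experts in \eqref{eq:so} yields
\[
\sum_{i\in G_t}p(i)e^{300R_t(i)/u}\le2e^2<15.
\]
On $G_t$ use $e^x\le1+e^{300x}/300$, and on $S_t\setminus G_t$ use $R_t(i)<-u$. We obtain
\[
\sum_{i\in S_t}p(i)e^{R_t(i)/u}\le p(G_t)+\frac1{20}+\frac{1-p(G_t)}{e}.
\]
The right side is always at most $1.05$. It is less than $1$ when $p(G_t)<3/4$, that is, when the epoch ends.

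By the choice of $p$, the left side is the factor by which the potential $\sum_{i\text{ surviving}}e^{\Reg(i)/u}$ has changed during the epoch. The potential starts at $|S_0|\le N$, so it never exceeds $1.05N$. Every surviving expert therefore satisfies $\Reg(i)\le u\Lambda=K\beta\Lambda^{3/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:margin}}]
(i) Let $S=S_r(y)$. If $S$ is empty, its margin index is $1$. Otherwise let $y'$ be the overwritten sequence provided by autonomy. By heredity, an algorithm that achieves $\B$ has regret at most $r$ against $S$ on every selection from $y'$. On these selections, playing outside $S$ is the same as playing a member of $S$. Lemma~\ref{lem:nec} gives $\beta(S;y)=\beta(S;y')\le1000r$.

(ii) For fixed $r\ge1$, the sets $S_r(y_{1:t})$ decrease with $t$ and have margin index at most $\kappa r$. Lemma~\ref{lem:suf} gives regret at most $br$ against them, where $b=K\kappa\Lambda^{3/2}$. Thus the monotone rate $b\B$ has achievable levels $b,2b,4b,\dots$. By Theorem~\ref{thm:main}, the rate $39\,b\,\B\log_2(2\B)$ is achievable.
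\end{proof}

\end{document}
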